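# Exact Reconstruction of Training Data from Narrow Deep Networks with Secret Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that training samples can be extracted from the weights of a neural network. However, no efficient attack has been proved to do so for a deep network whose initialization is secret. We give such an attack for orthogonally initialized networks. After training on $n$ inputs of dimension $d$, all but $2n$ singular values of the first layer coincide under a rank condition. The corresponding right singular vectors span a uniformly random subspace orthogonal to the inputs, whatever the later layers, the loss and the step sizes are. For smoothed inputs over a fixed alphabet of size $q$, with $d\ge Cn^q$, we use this subspace to recover every input exactly in polynomial time. We verify the rank condition for ReLU networks of every depth and every width $m\ge 2n+1$, after any number of gradient steps with slightly perturbed step sizes. Polynomially many bits of the first layer suffice, and neither lazy training nor convergence is assumed. We also treat smooth networks trained by minibatch SGD, and give a setting in which $O(\log d)$ bits per weight suffice.

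## 1 Introduction

Haim et al. [1] demonstrated that the parameters of a trained classifier can be turned back into training images. A growing literature asks when such attacks provably succeed. Guarantees are available for infinitely wide networks [2], univariate data [3], random features [4, 5], and stationary points of two-layer polynomial networks [6]. On the negative side, attacks based on stationarity can fail without prior knowledge of the data [7]. These works leave a basic question open: can an efficient attacker recover the whole training set of a finite deep network, trained end to end, from its final weights alone?

Our answer starts from a result on a different subject. Yaras et al. [8] proved a "law of parsimony" for deep linear networks. With orthogonal initialization and a rank-$r$ target, gradient descent (GD) only rescales each weight matrix outside a subspace of dimension $2r$. The reason is that the updates share a null space, and every direction is a singular direction of an orthogonal matrix. They use this to compress networks. We observe that the untouched subspace is marked by a repeated singular value, so it can be found by someone who never saw the initialization.

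**Contributions.** For the first layer of a nonlinear network, we establish the following principle.

> *The singular directions that training leaves untouched form a random system of linear equations, and every training input solves it.*

- **A reconstruction algorithm that ignores the architecture.** We recover discrete inputs from these equations in polynomial time (Theorems 1 and 2). The required precision depends on the training run through one condition number.
- **Further training does not remove the leak.** With perturbed step sizes and no blow-up of the weights, each additional step costs the attacker only polynomially many bits (Theorem 3).
- **An end-to-end guarantee at width $2n+1$.** For ReLU networks of any depth and initialization scale, the attack recovers all inputs exactly (Theorem 4). The step sizes may be large and the features may move far.

**Notations and Organization.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\sigma_i$ for the $i$-th largest singular value, $\circ$ for the entrywise product, and $\mathrm{Gr}(A)=\det(A^\top A)$. A *frame* is a matrix with orthonormal columns. Constants $c,C>0$, and those hidden in $\mathrm{poly}(\cdot)$, depend only on $p,q$ in Assumption 1.

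Section 2 gives the model, Section 3 the general results, and Section 4 the applications. Section 5 discusses related work. Proofs are in the appendix.

## 2 Problem Formulation

**Basic Setup.** The inputs form a matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ of rank $n$. Labels are arbitrary and are absorbed into losses $\ell_1,\dots,\ell_n$. Put $K=X^\top X$ and $Q=XK^{-1/2}$. The network sees an input $x$ only through $Wx$, where $W\in\mathbb R^{m\times d}$. The rest of the architecture is unrestricted.

**Training the First Layer.**

- **Orthogonal initialization.** We take $W(0)=\varepsilon O$ with $\varepsilon>0$. Here $O$ is the upper left $m\times d$ block of a Haar orthogonal matrix of size $N=\max(m,d)$. It is independent of the data and of the remaining randomness $\xi$, such as the other layers and the batches.
- **Learning dynamics.** With weight decay $\lambda\ge0$ and step sizes satisfying $\eta_t\lambda\le1/2$,
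$$W(t+1)=(1-\eta_t\lambda)W(t)-\eta_t\Delta(t)X^\top. \tag{1}$$
The matrix $\Delta(t)\in\mathbb R^{m\times n}$ is any measurable function of the data, $\xi$, the earlier step sizes, and $W(0)X,\dots,W(t)X$. The step sizes are independent of the data, $O$ and $\xi$.

For GD, $\Delta(t)$ is the gradient with respect to the preactivations $WX$. The form (1) also covers minibatches, momentum and norm clipping. Other layers may use any optimizer.

Set $Z=OQ$, $\rho(t)=\varepsilon\prod_{s<t}(1-\eta_s\lambda)$ and $B(0)=0$. Then
$$W(t)=\rho(t)\big(O+B(t)Q^\top\big),\qquad B(t+1)=B(t)-\frac{\eta_t}{\rho(t+1)}\Delta(t)K^{1/2}. \tag{2}$$
By induction, $B(t)$ depends on $O$ only through $Z$. Define
$$\kappa(t)=\frac{1+\|B(t)\|}{\sigma_{2n}([Z,B(t)])}\in[1,\infty].$$
Thus $\kappa(t)$ is finite exactly when the $2n$ columns of $[W(0)X,\,W(t)X]$ are linearly independent.

**The Attacker.** Training runs in exact arithmetic for $T$ steps. A *$b$-bit release* is any rational matrix $\widehat W$ with $\|\widehat W-W(T)\|\le2^{-b}\|W(T)\|$. The attacker knows $\widehat W$, $n$, and the constants $p,q$ below. The initialization, labels, other layers and hyperparameters are all unknown.

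We say that *$b^*$ bits suffice with probability $1-\beta$* if the following holds outside an event of probability $\beta$. From any release with $b\ge b^*$, the attack returns exactly $\{x_1,\dots,x_n\}$, with probability at least $1-e^{-d}$ over its own coins. The number $b^*$ may depend on the run.

## 3 A Law of Leakage under Orthogonal Initialization

Our first result holds for arbitrary real inputs. Let $\mu=\min(m,d)$ and $\kappa=\kappa(T)$. Let $\mathcal F$ be the span of the right singular vectors of $W(T)$ numbered $n+1,\dots,\mu-n$. Write $P$ for its orthogonal projector, and $\widehat P$ for the same projector computed from $\widehat W$.

**Theorem 1.** *Let $m\ge2n+1$ and $d\ge4n$. Condition on the data, $Z$, $\xi$ and the step sizes, and suppose that $\kappa<\infty$.*

*(i) Almost surely, the singular values of $W(T)$ satisfy*
$$\sigma_n>\sigma_{n+1}=\dots=\sigma_{\mu-n}=\rho(T)>\sigma_{\mu-n+1}.$$

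*(ii) $\mathcal F$ is a uniformly random $(\mu-2n)$-dimensional subspace of $\mathrm{span}(X)^\perp$.*

*(iii) With probability at least $1-Ce^{-cd}$, every $b$-bit release satisfies $\|\widehat P-P\|\le Cm\kappa^42^{-b}$.*

To separate the individual inputs, we use a discrete form of smoothed analysis.

**Assumption 1.** *Fix $q\ge2$ and $p>0$. The entries of $X$ are independent, lie in $\{0,\dots,q-1\}$, and take each value with probability at least $p$. Moreover, $d\ge Cn^q$ for a sufficiently large $C$.*

The entries need not be identically distributed. For example, an adversary may choose any binary dataset, after which each bit is flipped with probability $p$.

**Theorem 2.** *Under Assumption 1, there is an attack, running in time polynomial in the size of the release, for which the following precision suffices with probability $1-Ce^{-cd}$.*

- ***Case 1.*** *If $m\ge2n+1$, then $b^*=C(d^2+\log(m\kappa))$.*
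- ***Case 2.*** *If $m\ge d$, then $b^*=C\log(m\kappa)$.*

It remains to bound $\kappa$ at the end of a run that we cannot otherwise analyze. The next theorem reduces this to a bound at any one earlier step. Call the step sizes *$\zeta$-perturbed*, for $0<\zeta\le1$, if they are independent and $\eta_t$ is uniform on $[(1-\zeta)\bar\eta_t,\bar\eta_t]$. The schedule $\bar\eta_t>0$ is arbitrary subject to $\bar\eta_t\lambda\le1/2$.

**Theorem 3.** *Consider any dynamics (1) with $\zeta$-perturbed step sizes. Fix $t_0\le T$ and $\beta\in(0,1)$. With probability at least $1-\beta$,*
$$\kappa(T)\le \mathrm{Gr}([Z,B(t_0)])^{-1/2}\Big(\frac{16nT}{\zeta\beta}\Big)^{nT}\big(1+\|B(T)\|\big)^{2n}.$$

The proofs are in Appendix A. We add two remarks.

**Membership inference without errors.** By Theorem 1(ii), $Px_i=0$, and a uniform unit vector of $\mathcal F$ is a uniform unit vector of $\mathrm{span}(X)^\perp$. Its component along any fixed unit vector of that space has density at most $\sqrt{d/2\pi}$. Hence, for each fixed $x$ and $u>0$,
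$$\Pr\big[\|Px\|<u\,\mathrm{dist}(x,\mathrm{span}X)/\sqrt d\,\big]\le u. \tag{3}$$
Suppose that $\kappa<\infty$ and the inputs come from any distribution with a density. Then the test $Px=0$ almost surely distinguishes members from fresh samples. It needs only $d\ge4n$, with no near-orthogonality of the data.

**Dependence on the training time.** In this generality, $\log\kappa$ can grow linearly in $T$. Take $\lambda=0$ and $\Delta(t)=(W(t)-W(0))XK^{-1}$ for $t\ge1$. Then $B(t+1)=(1-\eta_t)B(t)$.

## 4 Applications

We now consider the network
$$f(x)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\big)\in\mathbb R,\qquad L\ge2,$$
with hidden width $m$ and $W=W_1$. The objective is $\ell=\sum_i\ell_i(f(x_i))$. The layers start at $W_l(0)=\varepsilon O_l$. The $O_l$ are blocks of Haar matrices as in Section 2, independent of each other and of the data. All layers are trained. Proofs are in Appendix B.

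### 4.1 Application I: Reconstruction from Deep ReLU Networks

Let $\phi(z)=\max(z,0)$, and let $r_i=\ell_i'(f(x_i))$ at initialization. The magnitudes occurring in the run are measured by
$$\Lambda=|\log\varepsilon|+|\log\eta_0|+\max_i\big|\log|r_i|\big|+\log(2+\|W(T)\|).$$
For the logistic loss, the third term is at most $1+\max_i|f(x_i)|$, evaluated at initialization.

**Theorem 4.** *Let Assumption 1 hold, and let $m\ge2n+1$, $L\ge2$ and $T\ge1$. Train the ReLU network by GD with $\zeta$-perturbed step sizes. Then*
$$b^*=\mathrm{poly}\big(m,d,L,T,\Lambda,\log(1/\zeta)\big)$$
*bits suffice with probability $1-CLe^{-cn}$. The same holds if every step after the first is an arbitrary update of the form (1).*

The perturbation $\zeta$ may be exponentially small. The first layer needs only $(2n+1)d$ parameters, which is the order $nd$ identified for random features in [4].

The precision in Theorem 4 is far beyond that of floating-point formats. The following setting needs much less.

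**Proposition 1.** *Let Assumption 1 hold, with $L=2$, $m=d\ge(2n)^C$, $\varepsilon=1$ and $\lambda=0$. Run GD on the logistic loss with arbitrary labels $\pm1$ and $\eta=c/(nd)$. With probability $1-C/d$, the loss falls below $1/d$ within $\mathrm{poly}(d)$ steps. Up to that time, $\kappa(t)\le\mathrm{poly}(d)$ for all $t\ge1$.*

At such a step, Case 2 of Theorem 2 requires only $O(\log d)$ bits.

### 4.2 Application II: Smooth Networks Trained by SGD

For analytic activations, we need neither a full first batch nor a perturbed schedule. Examples include tanh, sigmoid, softplus, GELU and SiLU.

**Theorem 5.** *Let $m\ge2n+1$ and $d\ge4n$. Suppose that $\phi$ and the $\ell_i$ are real analytic and nonconstant, and that $\phi$ is bounded below. Fix any $T$ batches that together contain every sample. For almost every constant step size $\eta$, SGD gives $\kappa(T)<\infty$ almost surely.*

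Theorems 1 and 2 therefore apply, although we do not bound the number of bits here.

**The role of orthogonality.** The resulting recovery guarantee is false for Gaussian initialization. As $\eta\to0$, the map from initial to final weights tends to the identity in $C^1$ on compact sets. By a change of variables, the law of the final weights then tends in total variation to the initial Gaussian law, for every dataset. In this limit no attacker does better than guessing, even with unlimited precision.

## 5 Conclusion

Keeping an orthogonal initialization secret does not protect the training set, even for narrow networks trained far from the lazy regime. Our analysis has limits. It requires a fully connected first layer and input dimension large relative to $n$. It does not cover entrywise adaptive updates of that layer, noise added to its weights, or rounding during training. Recovery at width $O(n)$ from logarithmically many bits remains open.

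**Reconstruction from weights.** Loo et al. [2] work at infinite width and use the change from initialization. Smorodinsky et al. [3] assume that a two-layer ReLU network satisfies max-margin conditions. They prove membership inference for nearly orthogonal data, and partial reconstruction in dimension one. The finite-width guarantees of [4, 5] concern fixed features, and the accompanying attacks solve nonconvex problems. Shen et al. [6] prove identifiability of margin samples for two-layer polynomial networks. The work [9] studies reconstruction from feature-learning networks trained with weight decay. Closest to our attack, Tansley et al. [5] estimate the span of the inputs from $W(T)-W(0)$, which requires $W(0)$.

**Gradient inversion and planted vectors.** Other attacks observe a gradient instead of the final weights [10, 11, 12]. In particular, [11, 12] use the factorization $\Delta X^\top$. Our lattice step follows the orthogonal-lattice method of Nguyen and Stern [13], whose hidden subset sum problem is connected to gradient inversion in [12]. Our unmixing step adapts linearization methods from [14, 15, 16]. We do not claim these algorithmic ideas as new.

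**Comparison to existing works.** The unchanged singular subspace is due to [8] for linear networks, and related low-rank dynamics of smooth networks are studied in [17]. The new ingredients are the exact conditional law of this subspace, its use for reconstruction, the persistence bound of Theorem 3, and the analysis at width $2n+1$. To our knowledge, Theorem 4 is the first guarantee of exact, polynomial-time recovery from a deep network of width $O(n)$ with unknown initialization.

# Appendix

The standard facts (F1)–(F5) are stated in Appendix C. Singular subspaces are computed only across spectral gaps, so they can be approximated in time polynomial in the number of bits required.

## A Proofs in Section 3

**Proof of Theorem 1.** Drop the argument $T$, and set $\gamma=\sigma_{2n}([Z,B])\in(0,1]$. We use the following observation. If $M$ has full column rank and $J$ is symmetric and invertible, then $MJM^\top$ has as many positive and negative eigenvalues as $J$. These eigenvalues have modulus at least $\sigma_{\min}(M)^2/\|J^{-1}\|$.

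Suppose first that $m\le d$. Then $OO^\top=I$, and (2) gives
$$\rho^{-2}WW^\top-I=[Z,B]\begin{bmatrix}0&I\\ I&I\end{bmatrix}[Z,B]^\top.$$
The middle matrix has eigenvalues $(1\pm\sqrt5)/2$. So the left side has $n$ positive and $n$ negative eigenvalues, each of modulus at least $\gamma^2/2$. This proves (i). A vector $u$ in its kernel satisfies $Z^\top u=B^\top u=0$, whence $Q^\top W^\top u=0$. Thus $\mathcal F\perp\mathrm{span}(X)$.

Now let $m>d$, so that $O^\top O=I$. Put $E=(I-QQ^\top)O^\top B$ and $S=B^\top B+Z^\top B+B^\top Z$. Then
$$\rho^{-2}W^\top W-I=[Q,E]\begin{bmatrix}S&I\\ I&0\end{bmatrix}[Q,E]^\top.$$
The middle matrix has $n$ eigenvalues of each sign. Its inverse has norm at most $1+\|S\|\le(1+\|B\|)^2$.

Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$. We have
$$E=Q_\perp(OQ_\perp)^\top B_\perp,\qquad B_\perp=(I-ZZ^\top)B,\qquad \sigma_n(B_\perp)\ge\gamma.$$
Under our conditioning, $B$ is fixed and $OQ_\perp$ is a uniform frame in $\mathrm{span}(Z)^\perp$. Let $U$ be an orthonormal basis of $\mathrm{span}(B_\perp)$. Then $(OQ_\perp)^\top U$ is distributed as $d-n$ rows of a uniform $(m-n)\times n$ frame. It has rank $n$ almost surely. By (F1) and $d\ge4n$, its least singular value is at least $c\sqrt{d/m}$ with probability $1-Ce^{-cd}$. Since $Q^\top E=0$, the observation yields (i), and the kernel $\mathcal F$ is orthogonal to $Q$.

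For (ii), let $R$ be an orthogonal matrix fixing $\mathrm{span}(X)$ pointwise. Replacing $O$ by $OR$ preserves its conditional law and leaves $Z$ and $B$ unchanged. It replaces $W$ by $WR$, and $\mathcal F$ by $R^\top\mathcal F$. Hence $\mathcal F$ is uniform.

For (iii), in both cases the eigenvalue $1$ of $\rho^{-2}W^\top W$ is separated from all others by $c/(m\kappa^2)$, with the stated probability. Also $\|W\|\le\rho\kappa$, so $\rho^{-2}\|\widehat W^\top\widehat W-W^\top W\|\le3\kappa^22^{-b}$. The Davis–Kahan theorem finishes the proof. ∎

In the next two lemmas, $Y\in\mathbb R^{d\times k}$ is either $X$ or $[X,G]$, where $G$ is an independent standard Gaussian $d\times n$ matrix. Its rows are $y_1,\dots,y_d$.

**Lemma 1.** *Under Assumption 1, the following hold with probability $1-Ce^{-cd}$. Every polynomial $g$ of degree at most $q$ satisfies*
$$\sum_a g(y_a)^2\ge cd\,\min_a\mathbb E\,g(y_a)^2. \tag{4}$$
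*Moreover, $Y^\top Y\succeq cdI$, $\|Y\|\le Cd$, and every $x_i$ has an entry equal to $q-1$.*

*Proof.* We use the small-ball method [18]. Let $\nu$ be the minimum in (4). By (F2) and the Paley–Zygmund inequality, $\Pr[g(y_a)^2\ge\nu/2]\ge c_0$ for every $a$.

The polynomials form a space of dimension $D=\binom{k+q}{q}=O(n^q)$. Each set $\{|g|\ge t\}$ is a union of two halfspaces in the monomials, so these sets have VC dimension $O(D)$. The VC and bounded-differences inequalities require only independent rows. They show that, with probability $1-e^{-cd}$, all empirical frequencies are within $C\sqrt{D/d}+c_0/4\le c_0/2$ of their means. This proves (4).

For $g(y)=\langle v,y\rangle$, the variance is at least $c\|v\|^2$, which gives $Y^\top Y\succeq cdI$. The norm bound follows from (F1) and the bounded entries of $X$. The last claim fails with probability at most $n(1-p)^d$. ∎

**Lemma 2.** *On the event of Lemma 1, the columns of $X$ can be recovered in polynomial time, with probability $1-e^{-d}$, from any projector within $\tau=d^{-C}$ of the projector onto $\mathrm{span}(Y)$.*

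*Proof.* Call a matrix *well conditioned* if it is injective and its singular values lie in $[1/\mathrm{poly}(d),\mathrm{poly}(d)]$. Give polynomials the Euclidean norm of their coefficients.

From the projector, compute $\widehat U$ within $C\tau$ of some orthonormal basis $U$ of $\mathrm{span}(Y)$. Let $u_a$ be the rows of $U$, and put $c_i=U^\top x_i$. Then $X_{ai}=\langle c_i,u_a\rangle$. The vectors $u_a$ and $y_a$ are related by one well-conditioned linear map. Since $q$ is fixed, the induced map on polynomials of degree at most $q$ is also well conditioned.

Let $\pi(t)=t(t-1)\cdots(t-q+1)$. We claim that, on these polynomials, the evaluation map $g\mapsto(g(u_a))_{a\le d}$ has kernel
$$\mathcal K=\mathrm{span}\{\pi(\langle c_i,\cdot\rangle):i\le n\},$$
and that its other singular values are at least $1/\mathrm{poly}(d)$.

To prove this, use the coordinates $y=(y^1,\dots,y^k)$. Write $g=\sum_{i\le n}\alpha_i\pi(y^i)+g_0$, where $g_0$ has degree at most $q-1$ in each discrete variable. Fix $a$, and expand $g_0$ in products of univariate orthonormal polynomials for the law of $y_a$. Each product has at most $q$ nonconstant factors. A discrete factor is bounded by $p^{-1/2}$ on the alphabet, so its coefficients are bounded by interpolation. The Gaussian factors are Hermite polynomials of degree at most $q$. Hence $\|g_0\|^2\le CD\,\mathbb E g_0(y_a)^2$. By (4) and $D\le d$,
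$$\sum_a g(y_a)^2=\sum_a g_0(y_a)^2\ge c\|g_0\|^2,$$
which proves the claim.

Form the evaluation matrix from $\widehat U$. By the claim, its $n$ lowest right singular vectors are within $\tau\,\mathrm{poly}(d)$ of an orthonormal basis $g_1,\dots,g_n$ of $\mathcal K$. Write $g_s=\sum_iM_{si}\,\pi(\langle c_i,\cdot\rangle)$. The polynomials $\pi(y^i)$ have bounded coefficients and distinct monic terms of degree $q$, so $M$ is well conditioned.

The degree-$q$ part of $g_s$ corresponds to the symmetric tensor $\sum_iM_{si}c_i^{\otimes q}$. Stacking these tensors gives, up to error $\tau\,\mathrm{poly}(d)$,
$$\sum_{i=1}^n c_i\otimes c_i^{\otimes(q-1)}\otimes M_{\cdot i}.$$
The first factor matrix has Gram matrix $K$. The Gram matrix of the second is the entrywise $(q-1)$-th power of $K$, whose least eigenvalue is at least $\lambda_{\min}(K)^{q-1}$ by the Schur product theorem. All three factor matrices are therefore well conditioned.

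By (F4), we obtain the direction of each $c_i$, and hence of $x_i=Uc_i$, up to sign and any desired inverse polynomial error. Rescale each vector so that its entry of largest modulus equals $q-1$, and round. This gives the $x_i$ exactly. Repeating (F4) $O(d)$ times and taking the most frequent answer gives the stated probability. ∎

**Proof of Theorem 2.** By Lemma 1, we may assume that $X$ has rank $n$. There is nothing to prove when $\kappa=\infty$.

*Case 1.* Let $R=2^{d/2}(1+d)q\sqrt d$. An integer vector $z\notin\mathrm{span}(X)$ satisfies
$$\mathrm{dist}(z,\mathrm{span}X)^2=\mathrm{Gr}([X,z])/\mathrm{Gr}(X)\ge(q^2d)^{-n}.$$
There are at most $(3R)^d$ integer vectors of norm at most $R$. Apply (3) with $u=(6R)^{-d}$. With probability $1-2^{-d}$, all such vectors outside $\mathrm{span}(X)$ satisfy
$$\|Pz\|\ge(6R)^{-d}(q^2d)^{-n/2}d^{-1/2}=:\theta. \tag{5}$$

Choose an integer $A>(1+d)R/\theta$ with $\log A=O(d^2)$. By Theorem 1(iii), the assumed precision gives $\|\widehat P-P\|\le1/A$. Round $A\widehat P$ to an integer matrix $M$, so that $\|M-AP\|\le d$.

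The lattice $\{(z,Mz):z\in\mathbb Z^d\}$ contains the $n$ independent vectors $(x_i,Mx_i)$, each of norm at most $(1+d)q\sqrt d$. By (F3), the first $n$ vectors $(z,Mz)$ of a reduced basis have norm at most $R$. For each of them, $\|Pz\|\le(1+d)R/A<\theta$. By (5), these $n$ independent vectors $z$ lie in $\mathrm{span}(X)$. We have thus found this span exactly, and Lemma 2 applies with $Y=X$.

*Case 2.* By Theorem 1(ii), on the event $\kappa<\infty$ the space $\mathcal F^\perp$ is the sum of $\mathrm{span}(X)$ and a uniform $n$-dimensional subspace of its complement. On the event $\kappa=\infty$, replace it, for the analysis only, by a fresh space of this kind. Jointly with $X$, the resulting space has the law of $\mathrm{span}[X,G]$. Theorem 1(iii) gives $\|\widehat P-P\|\le d^{-C}$. Apply Lemmas 1 and 2 to $I-\widehat P$. ∎

**Proof of Theorem 3.** Let $v_t=\mathrm{Gr}([Z,B(t)])$. Condition on the data, $O$, $\xi$ and $\eta_0,\dots,\eta_{t-1}$. This fixes $B(t)$ and $\Delta(t)$. By (2) and the Cauchy–Binet formula, $v_{t+1}$ is a polynomial of degree at most $2n$ in $s=\eta_t/(1-\eta_t\lambda)$, with constant term $v_t$. If $v_t>0$, then
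$$v_{t+1}=v_t\prod_j|1-s/z_j|,$$
where the $z_j$ are its complex roots.

The variable $s$ lies in $[0,2\bar\eta_t]$. Its density is at most $1/(\zeta\bar\eta_t)$, since $ds/d\eta_t\ge1$. Put $u=\zeta\beta/(16nT)$. A root with $|z_j|\ge4\bar\eta_t$ contributes a factor at least $1/2\ge u$. Any other root contributes at least $|s-z_j|/(4\bar\eta_t)$, which is below $u$ with probability at most $8u/\zeta$.

A union bound over roots and steps gives $v_T\ge v_{t_0}u^{2nT}$ with probability $1-\beta$. All singular values of $[Z,B(T)]$ are at most $1+\|B(T)\|$. Hence $\kappa(T)\le v_T^{-1/2}(1+\|B(T)\|)^{2n}$. ∎

## B Proofs in Section 4

Put $H=O_1X$. For the ReLU network at initialization, let $D_i^l$ be the diagonal $0/1$ matrix of gates of sample $i$ in layer $l$. Let $\Gamma=\mathbf 1[H>0]\in\{0,1\}^{m\times n}$ collect the first-layer gates. Define
$$\delta_i=D_i^1O_2^\top D_i^2\cdots D_i^{L-1}O_L^\top,\qquad \bar\Delta=[\delta_1,\dots,\delta_n].$$
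Then $\Delta(0)=\varepsilon^{L-1}\bar\Delta\,\mathrm{diag}(r_i)$. Call a gate pattern *good* if $\Gamma$ has rank $n$ and every $D_i^l$ is nonzero.

**Lemma 3.** *Under Assumption 1, with $m\ge2n+1$, the gate pattern is good with probability $1-CLe^{-cn}$.*

*Proof.* Fix $X$ with $K\succeq cdI$, using Lemma 1. The matrix $H$ consists of the first $m$ rows of $VK^{1/2}$, where $V$ is a uniform $N\times n$ frame. Let $V_j$ be the first $j$ rows of $V$. By (F1), with probability $1-Ce^{-cN}$, we have $\|V_j\|^2\le1/2$ for all $j\le N/100$. This range includes $j\le2n$. We expose the rows in order and stop if this bound fails.

Given $V_j$, the remaining rows equal a uniform frame multiplied by $(I-V_j^\top V_j)^{1/2}$. A row of a uniform frame is spherically symmetric. So the next row of $H$ has the sign distribution of a centered Gaussian vector $h$ with covariance
$$\Sigma=K^{1/2}(I-V_j^\top V_j)K^{1/2}/(q^2d).$$
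Here $\Sigma\succeq cI$ and $\Sigma_{ii}\le1$. Write $h=h'+\sqrt c\,g$, with $h'$ Gaussian and $g$ an independent standard Gaussian vector. We obtain the following property.

($*$) Given $h'$, the $n$ gates in this row are independent. If $|h'_i|\le5$, gate $i$ takes each value with probability at least $c'$. Also, $\Pr[|h_i'|>5]\le1/25$.

On a subspace of codimension $k\ge1$, some $k$ coordinates are determined by the others. By Markov's inequality, with probability at least $23/25$, at least half of these coordinates have $|h_i'|\le5$. So the next row of $\Gamma$ lies in the subspace with probability at most
$$\tfrac2{25}+\tfrac{23}{25}(1-c')^{k/2}.$$
This is bounded away from $1$ for $k\ge1$. It is at most $1/4$ once $k$ exceeds a constant $k_0$.

Apply this to the span of the preceding rows, and use binomial tail bounds. Except with probability $Ce^{-cn}$, the first $\lfloor3n/2\rfloor$ rows have rank at least $n-k_0$, and the first $2n$ rows have rank $n$.

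In each later layer, a nonzero input has a spherically symmetric preactivation. All its gates vanish with probability $2^{-m}$. A union bound adds at most $nL2^{-m}$. ∎

**Lemma 4.** *Let $U_1,\dots,U_L$ be independent Haar orthogonal matrices of size at most $N$, conditioned on their determinants. Let $\Phi$ be an integer polynomial of degree at most $D$ in their entries, not identically zero on their support. Put $M=LN^2$. For $0<u<1$,*
$$\Pr\big[|\Phi|<(u^2/2)^{DM}\big]\le CDMNu.$$

*Proof.* By changing signs of rows, assume that all determinants are $1$. Use (F5), with at most $M$ angles $\theta_j$, and put $z_j=e^{\mathrm i\theta_j}$. Then $\Phi\prod_j(2z_j)^D$ is a nonzero polynomial in the $z_j$. Its coefficients are Gaussian integers, and its degree in each variable is at most $2D$.

Fix all variables but the last, and factor the polynomial in that variable. The last variable is within $u$ of some root with probability at most $CDNu$. Otherwise the modulus of the polynomial is at least $u^{2D}$ times that of its leading coefficient. Repeat with this coefficient, which is a nonzero polynomial in the other variables. The process ends at a nonzero Gaussian integer, of modulus at least $1$. ∎

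**Lemma 5.** *In the setting of Lemma 3, $\mathrm{Gr}([H,\bar\Delta])\ge2^{-\mathrm{poly}(m,d,L)}$ with probability $1-CLe^{-cn}$.*

*Proof.* Fix $X$ and the determinants of the Haar matrices. For each good pattern, let $\Phi$ be $\mathrm{Gr}([H,\bar\Delta])$ with the gates held at that pattern. This is an integer polynomial of degree at most $2nL$. We exhibit weights at which it is nonzero. They need not produce the pattern.

We first make $\bar\Delta$ have rank $n$. If $L=2$, any $O_2$ without zero entries works. For $L\ge3$, choose $O_L,\dots,O_3$ successively so that all the vectors
$$a_i=D_i^2O_3^\top\cdots D_i^{L-1}O_L^\top$$
are nonzero. Generic choices work, because each $D_i^l$ is nonzero.

Choose $v\in\mathrm{span}\{a_i\}$ with $\|v\|^2<1/n$ and $\langle v,a_i\rangle\ne0$ for all $i$. Let $S$ index $n$ independent rows of $\Gamma$. The orthogonal complement of the $a_i$ has dimension at least $n$. It therefore contains vectors $(v_j)_{j\in S}$ with Gram matrix $I-\|v\|^2\mathbf 1\mathbf 1^\top$. The vectors $v+v_j$ are orthonormal. Use them as the columns of $O_2$ indexed by $S$, and complete $O_2$ with the required determinant. Then $\bar\Delta_S=\Gamma_S\,\mathrm{diag}(\langle v,a_i\rangle)$ is invertible.

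With the gates fixed, $\bar\Delta$ does not depend on $O_1$. Since $m\ge2n+1$, we may choose $O_1$ to map $\mathrm{span}(X)$ isometrically into $\mathrm{span}(\bar\Delta)^\perp$, with either determinant for its Haar matrix. At these weights, $\Phi\ne0$.

There are at most $2^{nmL}$ patterns. Apply Lemma 4 to each good one, choosing $u$ so that the failure probability is $2^{-nmL}e^{-n}$. With probability $1-e^{-n}$, all these polynomials simultaneously have modulus at least $2^{-\mathrm{poly}(m,d,L)}$. By Lemma 3, the actual pattern is among them. ∎

**Proof of Theorem 4.** We have $Z=HK^{-1/2}$ and $B(1)=-\eta_0\Delta(0)K^{1/2}/\rho(1)$. The factors of $\det K$ cancel, so
$$\mathrm{Gr}([Z,B(1)])=\Big(\frac{\eta_0\varepsilon^{L-1}}{\rho(1)}\Big)^{2n}\Big(\prod_i r_i^2\Big)\,\mathrm{Gr}([H,\bar\Delta]).$$
By Lemma 5, this is at least $2^{-\mathrm{poly}(m,d,L,\Lambda)}$. Also, $\|B(T)\|\le1+2^T\|W(T)\|/\varepsilon$. Theorem 3, with $t_0=1$ and $\beta=e^{-n}$, now bounds $\log\kappa(T)$ by the claimed polynomial. Apply Case 1 of Theorem 2. ∎

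**Proof of Proposition 1.** Write $w=W_2^\top$ and $h_i=Wx_i$. We now evaluate $\delta_i=\mathbf 1[h_i>0]\circ w$ and $r_i=\ell_i'(f(x_i))$ at the current weights. The notation $\widetilde O$ hides fixed powers of $n$ and $\log d$.

*Initialization.* With probability $1-C/d$, we have $K\succeq cdI$ and the following.

(a) $\|w\|_\infty\le C\sqrt{\log d/d}$ and $|f(x_i)|\le C\sqrt{\log d}$.

(b) Each $h_i$ has at most $Cd^{2/3}$ entries of modulus at most $d^{-1/3}$.

(c) $\sigma_{2n}([Z,\bar\Delta])\ge c$.

Claim (a) is concentration of $w$ on the sphere. For (b), write $h_i$ as $\|x_i\|$ times a normalized Gaussian vector and use a Chernoff bound.

For (c), condition on the first layer. Concentration of $w$ shows that the entries of $Z^\top\bar\Delta$ and of $\bar\Delta^\top\bar\Delta-\Gamma^\top\Gamma/d$ are $O(\sqrt{\log d/d})$. By ($*$), each of the first $d/100$ rows of $\Gamma$ has conditional second-moment matrix at least $cI$, until the exposure in Lemma 3 stops. Azuma's inequality, applied entrywise, gives $\Gamma^\top\Gamma\succeq(cd-Cn\sqrt{d\log d})I$. Since $Z^\top Z=I$, claim (c) follows.

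*Stability.* Consider the parameter ball of radius $R/\sqrt d$ about the initialization, where $R=C'n^{3/2}\log d$ and $C'$ is large. In this ball, $h_i$ moves by at most $CR$. By (b), at most $CR^2d^{2/3}$ of its gates change. By (a),
$$\|\delta_i-\delta_i(0)\|=\widetilde O(d^{-1/6}). \tag{6}$$
Thus $\nabla f(x_i)=(\delta_ix_i^\top,\phi(h_i))$ has norm $O(\sqrt d)$ and varies by $\widetilde O(d^{1/3})$ over the ball. By (c) and (6),
$$\|\nabla\ell\|^2\ge r^\top\big((\bar\Delta^\top\bar\Delta)\circ K\big)r\ge cd\|r\|^2.$$

*Descent.* The logistic loss has bounded second derivative. Integrating $\nabla f(x_i)$ along a step inside the ball gives
$$\ell(t+1)\le\ell(t)-\eta\|\nabla\ell\|^2+\widetilde O(d^{1/3})\,\eta\|r\|\|\nabla\ell\|+Cnd\,\eta^2\|\nabla\ell\|^2\le\ell(t)-\tfrac\eta2\|\nabla\ell\|^2.$$
Since $|r_i|=1-e^{-\ell_i}$, we have $\|\nabla\ell\|\ge c\sqrt{d/n}\,\min(\ell,1)$. Until the loss falls below $1/d$, the path length is therefore at most
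$$C\sqrt{\frac nd}\sum_t\frac{\ell(t)-\ell(t+1)}{\min(\ell(t),1)}\le C\sqrt{\frac nd}\,\big(\ell(0)+\log d+1\big)\le\frac R{2\sqrt d}.$$
Each step has length $O(d^{-1/2})$, so by induction the iterates stay in the ball. Each of these steps lowers the loss by at least $c/(nd)^2$, which bounds their number.

*Conditioning.* The sign of $r_i$ never changes. Hence
$$B(t)=-\widetilde\Delta\,\mathrm{diag}(\alpha_i)K^{1/2},\qquad \alpha_i=\eta\sum_{s<t}r_i(s),$$
where column $i$ of $\widetilde\Delta$ is a convex combination of the $\delta_i(s)$. By (c) and (6), $\sigma_{2n}([Z,\widetilde\Delta])\ge c$. By (a), $\eta\,e^{-C\sqrt{\log d}}\le|\alpha_i|\le\eta t$. Therefore $\kappa(t)\le\mathrm{poly}(d)$. ∎

**Proof of Theorem 5.** Write $W(T)=\rho(T)O+A(\eta)X^\top$, with $A$ analytic in $\eta\in\mathbb R$. Let $\Delta^0$ be the full-batch gradient with respect to $WX$ at initialization. Then
$$A(\eta)=-\eta\,\Delta^0\,\mathrm{diag}(\nu_i)+O(\eta^2),$$
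where $\nu_i>0$ is the total weight of sample $i$ in the batches. If $[H,\Delta^0]$ has rank $2n$, then $\mathrm{Gr}([H,A(\eta)])$ is a nonzero analytic function and has isolated zeros. By Fubini's theorem, it suffices to prove this rank condition almost surely.

Column $i$ of $\Delta^0$ is $r_i$ times the gradient $\delta_i$ of $f(x_i)$ with respect to $Wx_i$. Both $r_i$ and $\mathrm{Gr}([H,\delta_1,\dots,\delta_n])$ are analytic in the Haar matrices. It is enough to show that none of them vanishes identically on any connected component.

Take $O_l=\mathrm{diag}(1,\dots,1,\pm1)$ for $1<l<L$. The first $2n$ neurons then form separate scalar chains. For $j\le2n$, row $j$ of $[\varepsilon H,\delta_1,\dots,\delta_n]$ has the form
$$\big(h_1,\dots,h_n,\ w\psi'(h_1),\dots,w\psi'(h_n)\big).$$
Here $w$ is the $j$-th output weight and $\psi(z)=\phi(\varepsilon\phi(\cdots\varepsilon\phi(z)))$. The function $\psi$ is analytic, nonconstant and bounded below, so $\psi'$ is nonconstant. The $2n$ displayed functions of $(h,w)$ are therefore linearly independent on every neighborhood of the origin. Hence some $2n$ arbitrarily small points $(h,w)$ give an invertible matrix.

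These points can be realized in every component. Any sufficiently small $2n\times n$ matrix is the top block of an $N\times n$ frame, since $N\ge4n$. Any sufficiently small $2n$ output weights extend to a vector of norm $\varepsilon$, since $m\ge2n+1$.

At these weights, each $\delta_i$ has a nonzero entry among its first $2n$, and the corresponding preactivation can be varied freely. So $f(x_i)$ is nonconstant on the component. Since $\ell_i'$ has isolated zeros, $r_i$ does not vanish identically. ∎

## C Auxiliary Results

**(F1) Gaussian matrices** [19]. Let $G$ be a standard Gaussian $a\times k$ matrix. With probability at least $1-2e^{-t^2/2}$, we have $\|G\|\le\sqrt a+\sqrt k+t$ and, if $a\ge k$, $\sigma_k(G)\ge\sqrt a-\sqrt k-t$. For $a\ge k$, the matrix $G(G^\top G)^{-1/2}$ is a uniform frame.

**(F2) Hypercontractivity** [20, Ch. 10]. Let $g$ be a polynomial of degree at most $q$ in independent variables. Suppose that each variable is standard Gaussian, or finitely supported with atoms of mass at least $p$. Then $\mathbb Eg^4\le C(\mathbb Eg^2)^2$. The Gaussian case follows from the finite case by the central limit theorem.

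**(F3) Lattice reduction** [21, Props. 1.12 and 1.26]. Given a basis of an integer lattice of rank $d$, one can compute in polynomial time a basis $b_1,\dots,b_d$ with the following property. For any linearly independent lattice vectors $v_1,\dots,v_n$ and any $j\le n$, we have $\|b_j\|\le2^{(d-1)/2}\max_i\|v_i\|$.

**(F4) Robust form of Jennrich's algorithm** [22, Thm. 3.1]. Let $\mathcal T=\sum_{i\le n}u_i\otimes v_i\otimes w_i$ have dimensions at most $D$. Suppose that its three factor matrices have full column rank and condition number at most $\chi$. Given $\mathcal T$ up to entrywise error $\epsilon\|\mathcal T\|_F/\mathrm{poly}(D,\chi)$, a randomized polynomial-time algorithm returns all $n$ rank-one terms, in some order, each within $\epsilon\|\mathcal T\|_F$ in Frobenius norm. It succeeds with probability at least $2/3$.

**(F5) Hurwitz's parametrization** [23]. A Haar element of $SO(k)$ is a product of $k(k-1)/2$ rotations in fixed coordinate planes, with independent angles. Each angle is uniform on $[0,2\pi)$, or has density proportional to $\sin^j\theta$ on $[0,\pi]$ for some $j<k$. In particular, every density is at most $k$.
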